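# A Short Enumeration of Stagings for Sparse Context-Specific Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rios, Markham and Solus base their algorithm for learning context-specific models on an enumeration theorem. It counts the partitions of a product of finite sets into subcubes that each fix at most two coordinates. Their proof divides the partitions into four classes and uses six lemmas. We give a self-contained proof with one short lemma and no division into classes. It applies to arbitrary finite state spaces and yields both the formula and a list without repetitions. A closed form for the local ordering scores of their algorithm follows.

*Keywords:* context-specific graphical model, CStree, staged tree, subcube partition, enumeration.

## 1. Introduction

This paper concerns the enumeration of sparse context-specific models for categorical data. Let $X_1,\ldots,X_p$ be categorical variables, where $X_k$ has state space $[d_k]:=\{1,\ldots,d_k\}$ and $d_k\ge 2$. A *context* is an assignment of values to some of the variables. In a CStree model, the joint outcomes of $X_1,\ldots,X_i$ are partitioned into sets called *stages*, each described by a context. The conditional distribution of $X_{i+1}$ is constant on each stage, and the partition is called a *staging*.

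**Example 1.** Let $X_1$ record whether a commuter walks, drives or cycles, and let the binary variables $X_2,X_3,X_4$ record heavy traffic, strong wind and late arrival. Suppose that lateness depends on traffic alone for a driver, on wind alone for a cyclist, and on neither for a walker. The twelve outcomes of $(X_1,X_2,X_3)$ then fall into five stages: one for walking, two for driving and two for cycling. Every context involves $X_1$ and at most one other variable.

The main theorem of Rios et al. (2024, Theorem 1) states that exactly
$$1-\binom i2+\sum_{k=1}^i i^{d_k}$$
stagings have at most two variables in every context. We give a proof in which each term of this formula can be read off directly. As in Example 1, a staging with more than one stage has a variable that occurs in all of its contexts. If this variable is $X_k$, there are $i$ choices for each of its $d_k$ values. Exactly $\binom i2$ stagings have two such variables and so are counted twice.

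The results are stated in Section 4, and complete proofs are in the Supplement below.

## 2. Connections to Related Work

CStrees were introduced by Duarte and Solus (2021). Their stagings are known in combinatorics as *subcube partitions*. Alon et al. (2024) estimate the number of such partitions of the binary cube, and Filmus et al. (2023) study their structure. When all $d_k$ are equal, Tarannikov (2024, Corollary 3) finds the asymptotic count for every fixed bound on the context size.

For binary variables, Szörényi (2008) shows that some variable occurs in every context of a nontrivial staging whenever any two contexts disagree on at most two variables. This contains the binary case of our Lemma 1. We do not use any of these results.

The closest work is the supplement of Rios et al. (2024), which contains the only earlier proof of the general formula that we know. It treats four classes separately, according to whether the context sizes are all zero, all one, all two, or mixed. For the third class, a common variable is found by contradiction. Three stages are shown to form a triangle on three variables, and a case analysis shows that a certain outcome cannot be covered. The mixed class has its own argument and a binomial summation, after which the four counts are added and simplified.

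The ideas of finding a common variable, slicing along it and correcting for double counting are due to those authors. Our proof makes two changes. First, we identify the common variable directly, by an argument that involves only two variables and handles all four classes together. Second, we encode the stagings with common variable $X_k$ by the functions $[d_k]\to[i]$, which removes the separate counts and the algebra that combines them.

The passage from counting to scoring in Corollary 1 uses the familiar sum-product evaluation for decision trees; see, for instance, Buntine (1992).

## 3. Models

Fix the variable ordering $1\cdots p$. *Level $i$* is the set of outcomes $\mathcal X_{[i]}=\prod_{k=1}^i[d_k]$. For $S\subseteq[i]$ and a context $\mathbf x_S\in\prod_{k\in S}[d_k]$, the corresponding *stage* is
$$\mathcal S(\mathbf x_S)=\{\mathbf y\in\mathcal X_{[i]}:\mathbf y_S=\mathbf x_S\}.$$
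We say that this stage *fixes* the variables in $S$, which are its *context variables*. Since all $d_k\ge2$, a stage determines its context. We also write stages as events, such as $\{X_j=a,\,X_k=b\}$.

A *staging of level $i$* is a partition of $\mathcal X_{[i]}$ into stages. The *trivial* staging is $\{\mathcal X_{[i]}\}$. A *splitting variable* of a staging is a variable fixed by all of its stages.

Two stages *conflict at $k$* if they fix $k$ to different values. If two stages conflict nowhere, their contexts extend to a common outcome. This gives the standard observation that
$$\text{any two distinct stages of a staging conflict at some variable.}\tag{1}$$

## 4. Counting and Scoring CStrees under a Sparsity Constraint

We call a staging *sparse* if it satisfies the following constraint, which is the case $\beta=2$ of Rios et al. (2024, Assumption 1).

**Assumption 1.** Every stage fixes at most two variables.

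For $k\in[i]$ and a function $f:[d_k]\to[i]$, define a sparse staging $\mathbf s(k,f)$ in two steps. First cut $\mathcal X_{[i]}$ into the *slices* $\{X_k=a\}$, $a\in[d_k]$. Then cut each slice $\{X_k=a\}$ according to the value of $X_{f(a)}$. When $f(a)=k$, the second cut leaves the slice whole. The staging in Example 1 is $\mathbf s(1,f)$ with $f(a)=a$.

**Theorem 1** (Rios et al., 2024). *For all $i\ge1$ and $d_1,\ldots,d_i\ge2$, the number of sparse stagings of level $i$ is*
$$1-\binom i2+\sum_{k=1}^i i^{d_k}.$$
*They are listed without repetition by taking the trivial staging and all $\mathbf s(k,f)$, omitting the pairs $(k,f)$ in which $f$ is constant with value less than $k$.*

**Remark 1.** Taking all $d_k=2$ gives $i^3-\binom i2+1$ partitions of the $i$-dimensional cube into faces of dimension at least $i-2$. If the context variables must lie in a set $L$, the theorem applies to $\prod_{k\in L}[d_k]$ and gives $1-\binom{|L|}2+\sum_{k\in L}|L|^{d_k}$ stagings.

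Let $\mathcal S_{L,2}$ denote this last set of stagings. For each of the $p$ variables, the algorithm of Rios et al. selects a set of possible context variables and assigns a marginal likelihood $z_{\mathbf x_S}$ to each context. It then computes a *local ordering score* for every subset $L$ of the selected set. Up to an explicit prior factor, this score is
$$Z(L)=\sum_{\mathbf s\in\mathcal S_{L,2}}\ \prod_{\mathcal S(\mathbf x_S)\in\mathbf s}z_{\mathbf x_S}.$$

**Corollary 1.** *For any real weights $z_{\mathbf x_S}$,*
$$Z(L)=z_{\emptyset}+\sum_{k\in L}\prod_{x_k}\Bigl(z_{x_k}+\sum_{j\in L\setminus\{k\}}\prod_{x_j}z_{x_jx_k}\Bigr)-\sum_{\substack{j,k\in L\\ j<k}}\ \prod_{x_j,x_k}z_{x_jx_k},\tag{2}$$
*where $x_j$ and $x_k$ range over the outcomes of $X_j$ and $X_k$. Let $d=\max_k d_k$, and let $K\neq\emptyset$ be a largest set of possible context variables. Given the weights, all of the required sums $Z(L)$ can be computed in $\mathcal O(p\,2^{|K|}|K|^2d^2)$ arithmetic operations.*

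The corresponding bound of Rios et al. (2024, Theorem 2) has $|\mathcal S_{K,2}|$ in place of $|K|^2$. That factor is of order $|K|^{d+1}$ when every variable has $d$ states.

## 5. Discussion

The proof depends on the existence of a splitting variable, and the bound in Assumption 1 is sharp for this property. Writing binary states as $0,1$ and a variable that is not fixed as $*$, the well-known partition
$$000,\qquad 111,\qquad {*}01,\qquad 1{*}0,\qquad 01{*}$$
has no splitting variable (see Filmus et al., 2023). An exact enumeration for contexts of size three must therefore include stagings that cannot be built by successive cuts.

---

# Supplement

Section A proves Theorem 1 from the definitions and observation (1). Section B proves Corollary 1.

## A. Enumerating the Sparse Stagings

**Lemma 1.** *Every nontrivial sparse staging has a splitting variable.*

*Proof.* Take a stage $A$ and a variable $k$ that it fixes. If $k$ is not a splitting variable, some stage $B$ does not fix $k$. By (1), $A$ and $B$ conflict at some $j\ne k$, so $A=\{X_j=a,\,X_k=b\}$ for some $a,b$. We show that $j$ is a splitting variable.

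Let $c\in[d_k]\setminus\{b\}$. Take an outcome in $B$ whose $k$-th coordinate is $c$, and change its $j$-th coordinate to $a$. The new outcome violates the context of $A$ exactly at $k$, and that of $B$ exactly at $j$. By (1), the stage containing it must fix both $k$ and $j$, so this stage is $\{X_j=a,\,X_k=c\}$.

As $c$ varies, these stages and $A$ cover the slice $\{X_j=a\}$. Every other stage avoids this slice, and hence fixes $j$ as well. $\square$

*Proof of Theorem 1.* Suppose that $k$ is a splitting variable of a sparse staging, so that each slice $\{X_k=a\}$ is a union of stages. If the slice is a single stage, put $f(a)=k$. Otherwise each of its stages fixes exactly one further variable. These stages cannot conflict at $k$, so by (1) the further variable is the same for all of them; call it $f(a)$. Since they cover the slice, every value of $X_{f(a)}$ occurs. The staging is therefore $\mathbf s(k,f)$.

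Conversely, $k$ is a splitting variable of every $\mathbf s(k,f)$. For fixed $k$ the staging determines $f$, because the stages in $\{X_k=a\}$ fix exactly $\{k,f(a)\}$. Thus $i^{d_k}$ sparse stagings have splitting variable $k$.

A sparse staging has at most two splitting variables. For each pair $j<k$, exactly one sparse staging has both, namely the partition into all sets $\{X_j=a,\,X_k=b\}$. Hence $\sum_k i^{d_k}$ counts these $\binom i2$ stagings twice, misses the trivial staging, and by Lemma 1 counts every other sparse staging once. This proves the formula.

The staging for the pair $j<k$ occurs as $\mathbf s(j,f)$ with $f\equiv k$ and as $\mathbf s(k,f)$ with $f\equiv j$. Omitting the second occurrence gives the stated list. $\square$

## B. Score Computations

*Proof of Corollary 1.* Repeat the preceding count on $\prod_{k\in L}[d_k]$, weighting each staging by the product of the weights of its stages. In $\mathbf s(k,f)$, the slice with context $x_k$ contributes $z_{x_k}$ if it is left whole, and $\prod_{x_j}z_{x_jx_k}$ if it is cut by $j\ne k$. By the distributive law, summing over all $f:[d_k]\to L$ gives the $k$-th term of the first sum in (2). Adding the trivial staging and subtracting the stagings counted twice gives the other two terms.

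The right side of (2) involves $\mathcal O(|K|^2d^2)$ weights, each at most three times. It is evaluated for at most $2^{|K|}$ sets $L$ for each of the $p$ variables, which gives the stated bound. $\square$
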